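# Bootstrapping convex functionals of empirical measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $T$ be a real convex functional of the empirical measure $P_n$ of i.i.d. observations, measurable in the observations and continuous in their weights. Suppose that $n^{1/2}(T(P_n)-\theta)$ is stochastically bounded. We show that Efron's bootstrap estimates the law of this sequence consistently, in probability, if and only if the sequence has a centered normal limit, and that $T(P_n)$ is then asymptotically linear. No Donsker, differentiability or moment hypothesis is made. If the sequence converges to a law with finite mean $b$, the means of the unconditional bootstrap limit laws lie between $(0.2577\ldots)b$ and $(0.8290\ldots)b$, and both constants are attained. For suprema over countable classes with square integrable envelope, and for transport costs with bounded cost function, the bootstrap is consistent if and only if the bias is $o(n^{-1/2})$. A sufficient condition for a.s. consistency is also given.

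*Key words and phrases:* bootstrap, convex functionals, central limit theorem, bias, multiplier inequalities.

## 1. Introduction

Giné and Zinn (1990) showed that, up to measurability, the empirical process indexed by a class $\mathcal F$ can be bootstrapped in probability exactly when it satisfies the central limit theorem. Nothing needs to be known about laws close to the true one. Their theorem reaches nonlinear statistics only through the Donsker property of a whole class, although a statistic such as $\sup_{f\in\mathcal F}P_nf$ may be asymptotically normal when $\mathcal F$ is far from Donsker. Their proof, on the other hand, rests largely on the convexity of the norm. So it is natural to ask whether the theorem holds for a single convex statistic. Does its own CLT imply its bootstrap CLT, and conversely? We show that the answer is yes.

Let $X_i$ be the coordinates of $(S^{\mathbf N},\mathcal S^{\mathbf N},P^{\mathbf N})$, let $P_n=n^{-1}\sum_{i\le n}\delta_{X_i}$, and let $\hat P_n$ be the empirical measure of $n$ independent draws from $P_n$. A real function $T$ on the finitely supported probability measures on $S$ will be called a *convex functional* if, for every $n$, $T(\sum_{i\le n}w_i\delta_{x_i})$ is convex and continuous in $w$ on the simplex, and measurable in $x\in S^n$.

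An example is $T(Q)=\sup_{f\in\mathcal F}Qf$, for any countable class of measurable functions with $\sup_f f(x)<\infty$ for all $x$. Up to sign, this is a minimal empirical risk or the value of a stochastic program. Other examples are the cost of transporting $Q$ to a fixed measure, for a bounded cost function, and minus the entropy of $Q$ on a countable set. For $\theta\in\mathbf R$ put

$$Z_n=n^{1/2}(T(P_n)-\theta),\qquad \hat Z_n=n^{1/2}(T(\hat P_n)-T(P_n)).$$

Write $\hat{\mathcal L}$ for the conditional law given the data and $d_{BL}$ for the bounded Lipschitz distance. We prove that, for a convex functional with $\{Z_n\}$ tight,

$$d_{BL}(\hat{\mathcal L}(\hat Z_n),\mathcal L(Z_n))\to0\quad\text{in probability}\tag{1.1}$$

if and only if

$$Z_n\to N(0,\sigma^2)\quad\text{weakly, for some }\sigma\ge0.\tag{1.2}$$

Moreover, if $\hat{\mathcal L}(\hat Z_n)$ converges in probability to a fixed law with mean zero, then (1.2) holds for some $\theta$. Tightness need not be assumed for this. Both implications between (1.1) and (1.2) fail for differences of two convex functionals.

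One might expect the bootstrap to reproduce a nonzero asymptotic bias for some convex functionals. It never does, and the reason is numerical. Let $q_k=e^{-1}\sum_{j\ge k}1/j!$. The $L_{2,1}$ norm of a Poisson variable of mean one, which enters the proof of Giné and Zinn only through its finiteness, is

$$\beta=\sum_{k\ge1}q_k^{1/2}=1.8290\ldots<2.\tag{1.3}$$

We show that the bootstrap recovers at most the fraction $\beta-1$ of a finite asymptotic bias. For the Bayesian bootstrap the corresponding norm equals $2$, and (1.1) no longer implies (1.2).

For linear statistics, the equivalence between the bootstrap and asymptotic normality is due to Giné and Zinn (1989) and, for triangular arrays, to Mammen (1992). For nonlinear statistics the closest results are those of Dümbgen (1993) and Fang and Santos (2019), which build on the directional delta method (Shapiro (1991)). They assume that the underlying estimator converges weakly in a normed space and that the functional is directionally Hadamard differentiable. Under these hypotheses, and for a Gaussian limit, Fang and Santos prove that the bootstrap is consistent if and only if the derivative is linear. Hundrieser, Klatt, Munk and Staudt (2024) apply the delta method to transport costs whose potentials form a Donsker class. Austern and Syrgkanis (2020) assume instead approximability by smooth functions with small derivatives in each observation. Here convexity replaces all of these hypotheses.

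The main obstacle to bootstrapping an asymptotically linear statistic is that resamples contain ties (cf. Bickel, Götze and van Zwet (1997)). We handle ties by cutting the resample into layers, as in the multiplier inequality (Giné and Zinn (1984), Lemma 2.9). Since no moments are available, the thin layers require a separate estimate, Lemma 2.2. The influence function comes from a decomposition resembling Kingman's (1968) for subadditive processes, and the integrability of limit laws from the argument of Fernique (1970).

Section 2 contains the theorem in probability, Section 3 the sharp bounds on the bias, and Section 4 the a.s. result.

## 2. The limit theorem in probability

Throughout, $T$ is a convex functional and $[n]=\{1,\dots,n\}$. A *limit law* of a sequence is a weak limit along a subsequence. Subtracting a constant from $T$ does not change $\hat Z_n$, so in proofs we take $\theta=0$ whenever $\theta$ is given.

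For finite $A\subset\mathbf N$ and $f\in\mathbf R^A$, let $\|f\|$ be the Euclidean norm, $\bar f$ the average of the coordinates, and $f(B)=\sum_{i\in B}f_i$. If $H$ is a uniformly chosen $m$-subset of $A$, then

$$Ef(H)=\frac m{|A|}f(A),\qquad \operatorname{Var}f(H)\le\frac m{|A|}\|f-\bar f\|^2.\tag{2.1}$$

For $w\in\mathbf R_+^A$ with sum $|w|>0$ let

$$U(w)=|w|\,T\Big(|w|^{-1}\sum_{i\in A}w_i\delta_{X_i}\Big),\qquad U(0)=0,$$

and write $U(A)=U(1_A)$, $U_n=U([n])$. The function $U$ is continuous, subadditive and positively homogeneous on $\mathbf R_+^A$. Therefore

$$U(w)=\sup_{f\in K_A}\langle f,w\rangle,\qquad K_A=\{f\in\mathbf R^A:\langle f,\cdot\rangle\le U\text{ on }\mathbf R^A_+\}.\tag{2.2}$$

Since $1_A$ is an interior point, the set $\{f\in K_A:f(A)=U(A)\}$ is nonempty, compact and convex. Let $g^A$ be its element of least norm. It is a measurable, permutation equivariant function of $(X_i)_{i\in A}$. Put

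$$v_A=|A|^{-1/2}\|g^A-\bar g^A\|,\qquad v_n=v_{[n]}.$$

We write $\hat P_n=n^{-1}\sum M_i\delta_{X_i}$, where $M$ is multinomial and independent of the data. The symbols $\Pr_M$ and $E_M$ denote integration with the data fixed. Thus $U(M)-U_n=n^{1/2}\hat Z_n$, and $\langle f,M-1\rangle$ has mean zero and variance $\|f-\bar f\|^2$ for $f\in\mathbf R^n$.

The *layers* of $M$ are the sets $A_k=\{i:M_i\ge k\}$, $k\ge1$. They satisfy

$$M=\sum_k1_{A_k},\qquad E|A_k|\le n/k!,\qquad |A_k|/n\to q_k\ \text{ in probability.}\tag{2.3}$$

Call $M$ *regular* if $\sum M_i^2\le3n$ and at least $n/3$ of its entries equal $0$, at least $n/3$ equal $1$, and at least $n/6$ equal $2$. This has probability tending to one.

**2.1. Lemma.** *There is a universal $c>0$ with the following property. Let $a\in\mathbf R^N$ satisfy $\|a-\bar a\|^2\le6N$, and suppose that $|a_i-a_j|\ge1$ for at least $N/6$ disjoint pairs $\{i,j\}$. If $f\in\mathbf R^N$ and $\pi$ is a uniform permutation, then*

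$$\Pr\Big\{\sum_if_{\pi(i)}(a_i-\bar a)\ge c\|f-\bar f\|\Big\}\ge c.$$

**Proof.** We may assume $\bar f=0$ and $\|f\|=1$. The sum $Y$ has $EY=0$ and $EY^2=\|a-\bar a\|^2/(N-1)\le12$. Let $W=\sum(f_{\pi(i)}-f_{\pi(j)})^2$, summed over the given pairs. Then $W\le2$ and $EW\ge1/3$.

Interchanging the members of each pair independently with probability $1/2$ does not change the law of $Y$. So Khinchin's inequality, with Szarek's (1976) constant $2^{-1/2}$, gives

$$E|Y|\ge2^{-3/2}EW^{1/2}\ge EW/4\ge1/12.$$

Hence $EY^+\ge1/24$, and the Paley–Zygmund inequality for $Y^+$ completes the proof. □

A regular $M$, restricted to any set containing $A_1$, satisfies the hypotheses on $a$. Conditioning on the multiset of values of $M$, we get for all large $n$ and all $f\in\mathbf R^n$

$$\Pr{}_M\{\langle f,M-1\rangle\ge c\|f-\bar f\|\}\ge c/2.\tag{2.4}$$

The next lemma says that thin layers are harmless once they are mixed with a small multiple of a thick one.

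**2.2. Lemma.** *Let $C>0$ and $0<\varepsilon\le1/4$ be such that $\Pr\{U_m>Cm^{1/2}\}\le\varepsilon$ for all $m$. Let $R\subset\mathbf N$ have $N\ge1$ elements.*

*(i) There is an event $\Omega_R$, symmetric in $(X_i)_{i\in R}$ and of probability at least $1-12\varepsilon$, on which $U(R)\le CN^{1/2}$ and*

$$\|f\|\le s(f):=4CN^{1/2}-2f(R)\quad\text{for all }f\in K_R.$$

*(ii) If $B_k\subset R$ are nonrandom sets and $\kappa=\sum_k(|B_k|/N)^{1/4}\le1/2$, then with probability at least $1-12\varepsilon-3\kappa$,*

$$U\Big(\sum_k1_{B_k}+18\kappa1_R\Big)\le36\kappa CN^{1/2}.$$

**Proof.** (i) Let $\Omega_R$ be the event that $U(R)\le CN^{1/2}$ and that the proportion of subsets $H\subset R$ with $U(H)>CN^{1/2}$ is less than $3/32$. By Markov's inequality its complement has probability at most $\varepsilon+32\varepsilon/3$.

For a uniformly chosen subset $H$, the variable $2f(H)-f(R)$ is a Rademacher sum with coefficients $f_i$. By symmetry and the Paley–Zygmund inequality it is at least $\|f\|/2$ with probability at least $3/32$. So on $\Omega_R$, for each $f\in K_R$, some $H$ satisfies

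$$f(R)/2+\|f\|/4\le f(H)\le U(H)\le CN^{1/2}.$$

(ii) Fix one nonempty $B=B_k$ and let $r=|B|/N\le1/16$. Put $m=\lceil r^{1/2}N\rceil$ and $p=m/N$, so that $r^{1/2}\le p\le2r^{1/2}\le1/2$. Let $H,H'$ be independent and uniform among the $m$-subsets of $R$ containing $B$, and define

$$h=\Pr{}_H\{U(H)>Cm^{1/2}\}.$$

This is a function of the data with $Eh\le1/4$.

Two copies of a symmetric function of $m$ i.i.d. variables, having $j$ arguments in common, have covariance at most $j/m$ times the variance (Hoeffding (1948)). Hence

$$\operatorname{Var}h\le\frac{E|H\cap H'|}{4m}\le\frac14\Big(\frac{|B|}m+p\Big)\le\frac34r^{1/2},$$

and so $\Pr\{h\ge3/4\}\le3r^{1/2}$.

Now fix data in $\Omega_R\cap\{h<3/4\}$, take $f\in K_R$, and write $s=s(f)$. Then $s\ge2CN^{1/2}$ and $f(R)\ge-s/2$. Let $p'=(m-|B|)/(N-|B|)\le p$. By (2.1) for $H\setminus B$ and Chebyshev's inequality, with $H$-probability at least $3/4$,

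$$f(H)\ge(1-p')f(B)-ps/2-2p^{1/2}s.$$

With $H$-probability greater than $1/4$ we have $f(H)\le U(H)\le Cm^{1/2}\le p^{1/2}s/2$. Some $H$ satisfies both inequalities, and therefore

$$f(B)\le6p^{1/2}s\le9r^{1/4}s.$$

Summing over $k$, we find that outside an event of probability at most $12\varepsilon+3\kappa$, every $f\in K_R$ satisfies

$$\sum_kf(B_k)\le9\kappa s(f)=36\kappa CN^{1/2}-18\kappa f(R).$$

By (2.2) this is the assertion. □

**2.3. Proposition.** *If $\theta=0$ and $\{Z_n\}$ is tight, then for every $\delta>0$*

$$\lim_{K\to\infty}\limsup_n\Pr\Big\{U(M)>\sum_{k\le K}U(A_k)+\delta n^{1/2}\Big\}=0.$$

**Proof.** Given $\varepsilon$, choose $C$ as in Lemma 2.2. Condition on $M$ and apply the lemma to $R=A_1$ and the sets $A_k$, $k>K$. By (2.3),

$$E(\kappa;\,M\text{ regular})\le\sum_{k>K}(2/k!)^{1/4},$$

which tends to zero as $K\to\infty$. When $\kappa\le1/18$, subadditivity gives

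$$U(M)\le(1-18\kappa)U(A_1)+\sum_{k=2}^KU(A_k)+U\Big(\sum_{k>K}1_{A_k}+18\kappa1_{A_1}\Big).$$

So, with conditional probability at least $1-12\varepsilon-3\kappa$,

$$U(M)-\sum_{k\le K}U(A_k)\le18\kappa|U(A_1)|+36\kappa Cn^{1/2}.$$

Since $U(A_1)/n^{1/2}$ is tight, the double limit is at most $12\varepsilon$. □

Tightness alone also produces a candidate for the influence function.

**2.4. Proposition.** *If $\{Z_n\}$ is tight, there is $\psi\in\mathcal L_2(P)$ with $P\psi=\theta$ such that, a.s., $T(Q)\ge Q\psi$ for every $Q$ with finite support in $\{X_1,X_2,\dots\}$.*

**Proof.** Choose $C$ with $\Pr\{|Z_m|>C\}\le1/26$ for all $m$, and let $D_N=\Omega_{[N]}\cap\{Z_N\ge-C\}$. This event is symmetric and has probability at least $1/2$. On it $\|g^{[N]}\|\le6CN^{1/2}$, by Lemma 2.2(i). Put $Y_i^N=g_i^{[N]}1_{D_N}$. By symmetry,

$$E(Y_1^N)^2\le36C^2,\qquad |EY_1^N|=N^{-1}|E(U_N;D_N)|\le CN^{-1/2}.$$

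Along a subsequence, $1_{D_N}\to\chi$ and $Y_1^N\to Y$ weakly in $L_2(P^{\mathbf N})$. The limit $\chi$ is invariant under finite permutations of the coordinates, and $Y$ is invariant under those that fix the first coordinate. By the Hewitt–Savage law and Fubini's theorem, $\chi$ is a constant, at least $1/2$, and $Y=\chi\psi(X_1)$ with $\psi\in\mathcal L_2(P)$. Moreover $P\psi=0$, and $Y_i^N\to\chi\psi(X_i)$ weakly for each $i$.

For $w\in\mathbf R^n_+$ and $N\ge n$ we have $\sum_{i\le n}w_iY_i^N\le U(w)1_{D_N}$. Integrate this over any event on which $U(w)$ is bounded and pass to the limit. It follows that $\sum w_i\psi(X_i)\le U(w)$ a.s. This holds simultaneously for all rational $w$, and hence for all $w$ by continuity. □

Suppose that $\{Z_n\}$ is tight. Take $\psi$ as above, and let $\sigma^2=\operatorname{Var}_P\psi$ and $G\sim N(0,\sigma^2)$. Since $Z_n\ge n^{1/2}(P_n-P)\psi$, every limit law of $Z_n$ is stochastically larger than $G$ and has a mean in $[0,\infty]$. Let $b$ be the supremum of these means. Two ordered random variables with the same finite mean are equal a.s. Applying this to the joint limit laws of $Z_n$ and $n^{1/2}(P_n-P)\psi$, we obtain

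$$b=0\quad\Longrightarrow\quad n^{1/2}(T(P_n)-P_n\psi)\to0\ \text{ in probability.}\tag{2.5}$$

**2.5. Lemma.** *If $\{Z_n\}$ is tight and $\Pr\{v_n>D\}\to0$ for some constant $D>0$, then $b<\infty$.*

**Proof.** Let $\tau(t)=\limsup_n\Pr\{Z_n>t\}$. Split $[n]$ at random into sets $H$ and $H'$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and let $\xi=g^{[n]}(H)-|H|U_n/n$. Then

$$U(H)\ge|H|U_n/n+\xi,\qquad U(H')\ge|H'|U_n/n-\xi.$$

On $\{v_n\le D\}$, (2.1) shows that $|\xi|\le2D|H|^{1/2}$ with conditional probability at least $3/4$. If in addition $Z_n>t\ge8D$, then $U(H)/|H|^{1/2}$ and $U(H')/|H'|^{1/2}$ both exceed $t/2-2D\ge t/4$.

These two variables are independent, so $\tau(t)\le\frac43\tau(t/4)^2$. By tightness, $\tau(4t)\le\tau(t)/8$ for all large $t$. Hence $b\le\int_0^\infty\tau(t)\,dt<\infty$. □

**2.6. Proposition.** *If $\{Z_n\}$ is tight and $b<\infty$, then $\{Z_n+\hat Z_n\}$ is tight, and each of its unconditional limit laws has a finite mean, which is at most $\beta b$.*

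**Proof.** The variable $Z_n+\hat Z_n=U(M)/n^{1/2}$ is bounded below by $n^{1/2}(\hat P_n-P)\psi$, which is bounded in $L_2$. Together with Proposition 2.3, this gives tightness and shows that the limit laws have integrable negative parts.

Refine a given subsequence so that $U(M)/n^{1/2}$ and the variables $U(A_k)/|A_k|^{1/2}$ converge jointly in law, to $V$ and $V_k$, $k\ge1$. The set $A_k$ is independent of the data and $|A_k|\to\infty$ in probability. So $V_k$ is stochastically larger than $G$ and, for $\phi(x)=(x\wedge L)\vee(-L)$,

$$E\phi(V_k)\le\limsup_mE\phi(Z_m)\le b+E(G+L)^-.$$

Letting $L\to\infty$ gives $EV_k\le b$ and $\sup_kE|V_k|<\infty$. The series $\sum q_k^{1/2}V_k$ therefore converges absolutely, a.s. and in $L_1$. By (2.3) and Proposition 2.3, $V\le\sum q_k^{1/2}V_k$ a.s. Now take expectations. □

To check the inequality in (1.3), note that $q_{k+1}\le q_k/(k+1)$. Hence

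$$\beta\le q_1^{1/2}+q_2^{1/2}+q_3^{1/2}+\frac{q_4^{1/2}}{1-5^{-1/2}}<0.796+0.515+0.284+0.250<2.$$

We can now prove the main result.

**2.7. Theorem.** *For a convex functional $T$ and a probability measure $P$, the following are equivalent:*

*(a) for some $\theta$, $Z_n$ converges in law to a limit with mean zero;*

*(b) there is $\psi\in\mathcal L_2(P)$ such that $n^{1/2}(T(P_n)-P_n\psi)\to0$ in probability;*

*(c) for some $\theta$, $\{Z_n\}$ is tight and $d_{BL}(\hat{\mathcal L}(\hat Z_n),\mathcal L(Z_n))\to0$ in probability;*

*(d) there is a law $\gamma$ with mean zero such that $d_{BL}(\hat{\mathcal L}(\hat Z_n),\gamma)\to0$ in probability.*

*If these conditions hold, then $\theta=P\psi$, and the limits in (a) and (d) both equal $N(0,\operatorname{Var}_P\psi)$.*

**Proof.** (a) ⇒ (b) is (2.5), and (b) ⇒ (a) is the ordinary CLT.

(b) ⇒ (c), (d). The functional $T_0(Q)=T(Q)-Q\psi$ is convex, and $n^{1/2}T_0(P_n)\to0$ in probability. The function that Proposition 2.4 associates with $T_0$ has mean zero and, by the CLT, variance zero. So, a.s.,

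$$T_0(Q)\ge0\quad\text{for all }Q\text{ with finite support in }\{X_1,X_2,\dots\}.\tag{2.6}$$

Apply Proposition 2.3 to $T_0$. Each $U(A_k)/n^{1/2}$ tends to zero in probability, so with (2.6) we get $n^{1/2}T_0(\hat P_n)\to0$ in probability. Therefore

$$\hat Z_n-n^{1/2}(\hat P_n-P_n)\psi\to0\quad\text{in probability.}$$

Both (c) and (d) now follow from the bootstrap CLT for the mean (Bickel and Freedman (1981)), which says that $\hat{\mathcal L}(n^{1/2}(\hat P_n-P_n)\psi)\to N(0,\operatorname{Var}_P\psi)$ a.s.

For the converses, write $g=g^{[n]}$ and $\rho(w)=U(w)-\langle g,w\rangle\ge0$. Then

$$\hat Z_n=\xi_n+n^{-1/2}\rho(M),\qquad \xi_n=n^{-1/2}\langle g,M-1\rangle.\tag{2.7}$$

By (2.4), $\Pr_M\{\hat Z_n\ge cv_n\}\ge c/2$ for large $n$. Under either (c) or (d) there is a constant $D$ such that $\Pr_M\{\hat Z_n>cD\}<c/2$ with probability tending to one. Consequently,

$$\Pr\{v_n>D\}\to0.\tag{2.8}$$

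(c) ⇒ (b). By (2.8) and Lemma 2.5, $b<\infty$. Let $\lambda$ be a limit law of $Z_n$, with mean $b'$. By (c), $(Z_n,\hat Z_n)$ converges in law to $\lambda\otimes\lambda$ along the same subsequence. Proposition 2.6 gives $2b'\le\beta b$, and taking the supremum over $\lambda$ gives $2b\le\beta b$. Since $\beta<2$ we have $b=0$, and (2.5) applies.

(d) ⇒ (b). We first show that $U$ is nearly linear on large subsamples. The variables $\xi_n1_{\{v_n\le D\}}$ are centered and bounded in $L_2$. So, by (2.8), $\{\xi_n\}$ is tight and all its limit laws have mean zero. Unconditionally, $\hat Z_n\to\gamma$, which also has mean zero. As $\hat Z_n\ge\xi_n$, it follows that $n^{-1/2}\rho(M)\to0$ in probability.

Let $3n/4\le m\le n$. If $M$ is regular, choose $H$ uniformly among the $m$-subsets of $[n]$ that contain $A_1$. Otherwise choose it uniformly among all $m$-subsets. In either case symmetry shows that $H$ is a uniform $m$-subset, independent of the data.

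Condition on the data, on $H$, and on a regular multiset of values of $M$. The entries of $M$ on $H$ are then uniformly permuted, and

$$\rho(M)\ge\sum_{i\in H}(g^H_i-g_i)M_i=\frac nm\rho(1_H)+\sum_{i\in H}(g^H_i-g_i)\Big(M_i-\frac nm\Big).$$

By Lemma 2.1 the last sum is nonnegative with conditional probability at least $c$. Hence, for $\delta>0$,

$$\Pr\{\rho(1_H)>\delta n^{1/2}\}\le c^{-1}\Pr\{\rho(M)>\delta n^{1/2}\}+\Pr\{M\text{ not regular}\}\to0.$$

Thus, uniformly in $m$,

$$U(H)=\frac mnU_n+n^{1/2}\eta_n+o_P(n^{1/2}),\qquad \eta_n=n^{-1/2}\Big(g(H)-\frac mng([n])\Big).\tag{2.9}$$

Given the data, $\eta_n$ has mean zero and variance at most $v_n^2$, by (2.1).

Next we find $\theta$. The pair $(U(H),U_n)$ has the law of $(U_m,U_n)$. So (2.8) and (2.9) give

$$T(P_m)-T(P_n)=O_P(n^{-1/2})$$

uniformly for $3n/4\le m\le n$. Applying this three times extends it to $n/2\le m\le n$. Comparing both halves of a sample of size $2n$ with the whole sample, we see that two independent copies of $T(P_n)$ differ by $O_P(n^{-1/2})$. Therefore $T(P_n)-t_n=O_P(n^{-1/2})$, where $t_n$ is a median of $T(P_n)$.

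It follows that $|t_m-t_n|\le C'n^{-1/2}$ for some constant $C'$ and all $n/2\le m\le n$. Summing over dyadic blocks shows that $t_n$ converges to some $\theta$ and that $t_n-\theta=O(n^{-1/2})$. For this $\theta$ the sequence $\{Z_n\}$ is tight, and $b<\infty$ by Lemma 2.5.

Finally take $\theta=0$ and $n=\lfloor4m/3\rfloor$, and divide (2.9) by $m^{1/2}$. The left side has the law of $Z_m$, and the limit laws of $\eta_n$ have mean zero. So every limit law of $Z_m$ has mean at most $(3/4)^{1/2}b$. Hence $b=0$, and (2.5) applies. □

With a square integrable envelope, tightness can be dropped and the criterion involves only the bias. Consider the condition

$$|T(Q)-T(Q')|\le\int F\,d|Q-Q'|\quad\text{for all }Q,Q',\qquad PF^2<\infty,\tag{2.10}$$

where $F$ is finite and measurable. It holds for $\sup_{f\in\mathcal F}Qf$ with $F=\sup_f|f|$, if this function is finite and square integrable. It also holds, with $F$ constant, for transport costs with a bounded cost function.

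**2.8. Corollary.** *Let $T$ be a convex functional satisfying (2.10), and let $\theta\in\mathbf R$. Then (1.1) holds if and only if $ET(P_n)-\theta=o(n^{-1/2})$.*

**Proof.** Put $b_n=EZ_n$. Replacing one observation $x$ by $x'$ changes $U_n$ by at most $F(x)+F(x')$. The inequality of Efron and Stein (1981) therefore gives $\operatorname{Var}Z_n\le2PF^2$, and bounds the conditional variance of $\hat Z_n$ by $2P_nF^2$. If $b_n\to0$, then $\{Z_n\}$ is tight and $b=0$, so (1.1) follows from (2.5) and the theorem.

Conversely, assume (1.1). By the variance bounds there is a constant $C$ such that $|E_M\hat Z_n-b_n|\le C$ with probability tending to one. Also $E_M\hat Z_n\ge0$ always, by Jensen's inequality. So $b_n$ is bounded below.

If $b_n$ is unbounded, there is a subsequence along which $b_n=\max_{m\le n}b_m\to\infty$. Along it, $E\hat Z_n\ge(1-o(1))b_n$. On the other hand, subadditivity and (2.3) give

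$$b_n+E\hat Z_n\le n^{-1/2}\sum_kEU(A_k)\le b_n\sum_kE(|A_k|/n)^{1/2}=(\beta+o(1))b_n.$$

This contradicts $\beta<2$. Hence $\{Z_n\}$ is bounded in $L_2$. By the theorem it has a centered limit, and so $b_n\to0$. □

## 3. The bootstrapped bias

When the limit law is not centered, the error of the bootstrap obeys universal bounds. Let

$$\alpha=q_1^{-1/2}=(1-e^{-1})^{-1/2}=1.2577\ldots$$

**3.1. Theorem.** *Let $T$ be a convex functional such that $Z_n$ converges in law to a limit with finite mean $b$. Then $b\ge0$, the sequence $\{\hat Z_n\}$ is tight, and the mean $\hat b$ of each of its unconditional limit laws satisfies*

$$(\alpha-1)b\le\hat b\le(\beta-1)b.$$

*Each bound is attained, with $b=1$, by a functional satisfying (2.10).*

**Proof.** Propositions 2.4 and 2.6 give the sign of $b$, tightness and the upper bound.

For the lower bound write $J=A_1$. We have

$$n^{-1/2}U(M)\ge\Big(\frac n{|J|}\Big)^{1/2}\frac{U(J)}{|J|^{1/2}}+\zeta_n,\qquad \zeta_n=n^{-1/2}\sum_{i\in J}g^J_i\Big(M_i-\frac n{|J|}\Big).$$

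Given the data, $J$ and a regular multiset of values of $M$, the variable $\zeta_n$ has mean zero and variance at most $6v_J^2$. By Lemma 2.2(i), $v_J$ is tight, and hence so is $\zeta_n$.

Refine the subsequence so that $(n^{-1/2}U(M),\,|J|^{-1/2}U(J),\,\zeta_n,\,v_J)$ converges in law to $(V,V_1,\zeta,v)$. Then $V\ge\alpha V_1+\zeta$, the variable $V$ is integrable, and $EV_1=b$. If $\phi\ge0$ is continuous with compact support, uniform integrability gives $E\zeta\phi(v)=0$. So $E(V-\alpha V_1)\phi(v)\ge0$. Letting $\phi\uparrow1$ we get $b+\hat b=EV\ge\alpha b$.

To see that the bounds are attained, let $P$ be uniform on $[0,1]$. Let $w_1\ge w_2\ge\cdots$ be the masses of the atoms of $Q$, and define

$$T_1(Q)=\sum_j\big(j^{1/2}-(j-1)^{1/2}\big)w_j,\qquad T_2(Q)=\max_jj^{-1/2}(w_1+\dots+w_j).$$

Both are suprema of linear functionals and satisfy (2.10) with $F=1$. Both equal $n^{-1/2}$ at $P_n$, so $Z_n=1$ with $\theta=0$. By (2.3),

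$$n^{1/2}T_1(\hat P_n)=\sum_k(|A_k|/n)^{1/2}\to\beta\quad\text{in probability.}$$

For $T_2(\hat P_n)$, the expression to be maximized is convex in $j^{1/2}$ between consecutive values $|A_k|$. Hence

$$n^{1/2}T_2(\hat P_n)=\max_k\,(n|A_k|)^{-1/2}\sum_{i\in A_k}M_i,$$

the maximum being over nonempty layers. The term $k=1$ tends in probability to $\alpha$, and the term $k=2$ to $q_1q_2^{-1/2}<1.23$. By the Cauchy–Schwarz inequality all other terms are at most $(n^{-1}\sum_{i\in A_3}M_i^2)^{1/2}$, which tends to $(2-3/e)^{1/2}<1$. So the maximum tends to $\alpha$. □

For comparison, under the hypotheses of the directional delta method with a centered Gaussian limit, $\hat b$ always equals $(\sqrt2-1)b$. This follows from Dümbgen's (1993) description of the bootstrap limit. Adding a linear term $Q\psi$ to $T_1$ or $T_2$ turns the limits above into nondegenerate normal laws, without changing their means.

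**3.2. Remark.** Convexity cannot be omitted from either half of Theorem 2.7. For $T=T_1-T_2$ we have $Z_n=0$ and $\hat Z_n\to\beta-\alpha$, so (a) and (b) hold but (c) and (d) fail. For $T=(2-\alpha)T_1-(2-\beta)T_2$ we have $Z_n=\beta-\alpha$ and $\hat Z_n\to\beta-\alpha$, so (c) holds but (a) fails.

**3.3. Remark.** The implication (c) ⇒ (a) depends on the resampling scheme. Rubin's (1981) Bayesian bootstrap uses the measure $\tilde P_n=\sum e_i\delta_{X_i}/\sum e_i$, with $e_i$ i.i.d. standard exponential. Here

$$n^{1/2}T_1(\tilde P_n)=\frac n{\sum e_i}\int_0^\infty\Big(\frac1n\#\{i\le n:e_i>t\}\Big)^{1/2}dt\to\int_0^\infty e^{-t/2}\,dt=2$$

in probability. So this bootstrap is consistent for $T_1$, although $b=1$.

**3.4. Remark.** The norming also matters. For $P$ uniform on $[0,1]$ and $T(Q)=\sum_xQ(\{x\})^2$, we have $nT(P_n)=1$ and $n(T(\hat P_n)-T(P_n))\to1$ in probability. Thus Efron's bootstrap can reproduce a bias of order $n^{-1}$.

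## 4. The a.s. limit theorem

For the a.s. bootstrap we prove sufficient conditions only.

**4.1. Theorem.** *Let $T$ be a convex functional. Each of the following conditions implies the next:*

*(i) $\{Z_n\}$ is tight, the variables $T(P_n)$ are integrable, and $\sum_nn^{-1/2}|ET(P_n)-\theta|<\infty$;*

*(ii) there is $\psi\in\mathcal L_2(P)$ such that $n^{1/2}(T(P_n)-P_n\psi)\to0$ a.s.;*

*(iii) a.s., $\hat{\mathcal L}(\hat Z_n)\to N(0,\operatorname{Var}_P\psi)$ weakly, with $\psi$ as in (ii).*

**Proof.** Let $\mathcal E_n$ be the $\sigma$-field of events invariant under permutations of the first $n$ coordinates.

(i) ⇒ (ii). Take $\psi$ from Proposition 2.4 and put $T_0(Q)=T(Q)-Q\psi$. The measure $P_{n+1}$ is the average of the empirical measures of its $n$-point subsamples. So, as in Pollard (1981), $T_0(P_n)$ is a reverse submartingale for $(\mathcal E_n)$. It is nonnegative, and its means $d_n=ET(P_n)-\theta$ are nonincreasing. Doob's inequality gives

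$$\Pr\Big\{\sup_{n\ge2^k}T_0(P_n)>\delta2^{-k/2}\Big\}\le\delta^{-1}2^{k/2}d_{2^k}.$$

The right side is summable in $k$, by (i) and Cauchy condensation. The Borel–Cantelli lemma gives (ii).

(ii) ⇒ (iii). By the bootstrap CLT for the mean, it suffices to show that, a.s., $n^{1/2}T_0(\hat P_n)\to0$ in $\Pr_M$-probability. Define $U$ from $T_0$, so that $U\ge0$ by (2.6). The variables $D_m=\sup_{j\ge m}j^{-1/2}U_j$ are finite and decrease to zero a.s.

Let $\pi$ be a permutation of $[n]$ that puts $M$ in decreasing order, with ties broken at random. It is uniformly distributed, and $A_k=\pi([\,|A_k|\,])$. Write $D_m^\pi$ for $D_m$ evaluated at the permuted data. By subadditivity,

$$n^{-1/2}U(M)\le D_m^\pi\sum_k(|A_k|/n)^{1/2}+D_1^\pi\,(m/n)^{1/2}\max_iM_i.\tag{4.1}$$

By (2.3), the sum in (4.1) has bounded expectation, and $n^{-1/2}\max_iM_i\to0$ in probability. By the reverse martingale theorem and the Hewitt–Savage law, a.s., for all $m$ and all rational $t$,

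$$\Pr{}_\pi\{D_m^\pi>t\}=\Pr\{D_m>t\mid\mathcal E_n\}\to\Pr\{D_m>t\}.$$

Letting first $n$ and then $m$ tend to infinity in (4.1) completes the proof. □

**4.2. Remark.** The series condition in (i) is sharp among regular rates. Let $\varepsilon_k\le1/4$ decrease to zero, with $\varepsilon_{k+1}/\varepsilon_k\to1$ and $\sum\varepsilon_k=\infty$. Let $P$ be uniform on $[0,1]$, take disjoint intervals $I_k$ of length $\varepsilon_k2^{-k}$, $k\ge1$, and put

$$T(Q)=\sum_k2^{k/2}\big(Q(I_k)-2^{-k-1}\big)^+.$$

Using $(x-a)^+\le x^2/4a$ for $a>0$, we find that $E(P_n(I_k)-2^{-k-1})^+\le\varepsilon_k\min(2^{-k},n^{-1})$. Hence

$$ET(P_n)=O\big(n^{-1/2}\varepsilon_{\lfloor\log_2n\rfloor}\big),$$

and the conditions of Theorem 2.7 hold with $\psi=0$.

However, by the Borel–Cantelli lemma there are a.s. infinitely many $n=2^k$ such that $X_i\in I_k$ for some $i\in(n/2,n]$. For large such $n$, the coordinate $g^{[n]}_i$ exceeds by $n^{1/2}$ the coordinate of any observation outside $\bigcup_jI_j$, so $v_n\ge2^{-1/2}$. By (2.4) and (2.7), $\Pr_M\{\hat Z_n\ge c/\sqrt2\}\ge c/2$. Thus the bootstrap fails a.s.

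This example has no square integrable envelope. We do not know whether, under (2.10), the conditions of Theorem 2.7 always imply the a.s. bootstrap CLT, as Theorem 2.4 of Giné and Zinn (1990) would suggest.
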